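\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\EV}{\texttt{EV}}
\newcommand{\AEV}{\texttt{AEV}}
\newcommand{\RP}{\texttt{RP}}

\title{Tight Bounds in the Dimension for Spectral Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the quality of top-down hierarchical clustering depends on the dimension of the data. The input is $n\ge 2d$ unit vectors in $\mathbb R^d$ with nonnegative dot products, and the objective is Dasgupta's cost. We show that recursive spectral partitioning with the normalized Laplacian has worst-case approximation ratio $\Theta(\sqrt d)$, with no dependence on $n$ or on the degrees. Without normalization the ratio is $\Theta(d^{4/7})$. More generally, normalizing by the $\beta$-th power of the degrees gives $\Theta(d^{(4-\beta)/(7-\beta)})$ for $0\le\beta\le1$ and $\Theta(d)$ for $\beta>1$, so the usual normalization is the unique best one in this family. Random hyperplanes and $2$-means have ratio $\Theta(d)$, which is the order guaranteed by an arbitrary tree. On general weighted graphs, the unnormalized rule has ratio $\Theta(n^{2/3})$.
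\end{abstract}

\section{Introduction}

Large collections of documents or images are usually stored as embedding vectors, and a hierarchy over them is built by applying a cheap splitting rule recursively. Doshi, Sajjalla, Choudhari, Bhatt and Dasgupta~\cite{doshi} use such hierarchies for classification and spam detection. They consider four rules: an eigenvector (\EV), an approximate eigenvector (\AEV), a random hyperplane (\RP) and $2$-means. They measure the result by Dasgupta's cost~\cite{dasgupta}, with dot products as similarities. Their largest training set has forty million points, but only fifty dimensions. How far from optimal can each rule be, as a function of the dimension alone?

The guarantees in~\cite{doshi} do not involve the dimension. The one for \EV{} is
\begin{equation}\label{eq:old}
\cost(T)=O\big(\Delta_{\max}\Delta_{\min}^{-1/2}\; n\log n\,\sqrt{\OPT}\big),
\end{equation}
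where $\Delta_{\max}$ and $\Delta_{\min}$ are the extreme degrees of the similarity graph. Consider $n-1$ copies of a vector in the plane, together with one orthogonal outlier. Every tree is within a constant factor of optimal, yet \eqref{eq:old} only gives a ratio of order $\sqrt n\log n$.

The degrees enter \eqref{eq:old} because \EV{} measures a cluster by its total degree, while the cost measures it by its number of points. This suggests dropping the normalization, since the unnormalized Laplacian relaxes the cut problem that matches the cost. We show that doing so makes the worst case polynomially worse.

\subsection{Our contributions}

The \emph{ratio in dimension $d$} of a rule is the supremum of $\cost(T)/\OPT$ over all inputs of $n\ge2d$ unit vectors in $\mathbb R^d$ with nonnegative dot products. For a randomized rule we use the expected cost.

(1) The ratio of \EV{} is $\Theta(\sqrt d)$ (Theorems~\ref{thm:ev} and~\ref{thm:lower}). The upper bound loses nothing for irregular degrees or for the depth of the recursion. It also holds for \AEV{} when the Rayleigh quotient is accurate to $1/d$ (Theorem~\ref{thm:aev}).

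(2) Let $\EV_\beta$ normalize by the $\beta$-th power of the degrees, so that $\EV_1=\EV$ and $\EV_0$ uses the Fiedler vector. For fixed $\beta$, its ratio is
\[
\Theta\big(d^{\frac{4-\beta}{7-\beta}}\big)\quad\text{if }0\le\beta\le1,
\qquad\qquad \Theta(d)\quad\text{if }\beta>1
\]
(Theorems~\ref{thm:beta} and~\ref{thm:lower}). The main tool is a Cheeger-type inequality in which the sum of squared degrees takes the place of the maximum degree.

(3) On arbitrary weighted graphs with at most $n$ vertices, the ratio of $\EV_0$ is $\Theta(n^{2/3})$ (same theorems).

(4) The ratios of \RP{} and $2$-means are $\Theta(d)$ (Theorem~\ref{thm:means}). Every tree is a $4d$-approximation, so neither rule has a nontrivial guarantee. For $2$-means, this confirms a conjecture made in a footnote of~\cite{doshi}.

All the lower bounds use vectors with nonnegative coordinates. We have not optimized constants.

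\section{Related Work}

Dasgupta~\cite{dasgupta} introduced the cost function. Charikar and Chatziafratis~\cite{cc} and Cohen-Addad et al.~\cite{ckmm} showed that recursing on $\alpha$-approximate sparsest cuts gives ratio $O(\alpha)$, and hence $O(\sqrt{\log n})$ in polynomial time. We use the decomposition by scales and the charging argument of~\cite{cc}. Our subject is different: we determine the behaviour of specific rules in common use. For well-clustered graphs, constant ratios are known for more elaborate spectral algorithms~\cite{ms,lms}. Naumov et al.~\cite{naumov} study embedding vectors under the related maximization objectives. Moseley and Wang~\cite{mw} proved a lower bound for bisecting $k$-means under one of those objectives.

The rules $\EV_0$ and $\EV_1$ go back to ratio cuts~\cite{hk} and normalized cuts~\cite{sm}. Kannan, Vempala and Vetta~\cite{kvv} analyzed the recursion under a bicriteria measure, and Cheng et al.~\cite{ckvw} implemented it for dot products without forming the similarity matrix. For Dasgupta's cost, the closest result we know is \eqref{eq:old}. Combined with Lemma~\ref{lem:opt} below, it gives $O(\sqrt d\log n)$ on regular inputs. The improved Cheeger inequality of Kwok et al.~\cite{kllot} shows that, in rank $d$, a single sweep approximates conductance within $O(d)$.

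It is known that a single spectral cut can be polynomially far from optimal; see Guattery and Miller~\cite{gm}, Urschel and Zikatanov~\cite{uz}, and the recent preprint~\cite{sweeps}. Our hard instances descend from the roach graph of~\cite{gm}, and we use its decomposition into even and odd eigenvectors. We need in addition that the whole instance has a cheap hierarchy and a low-dimensional realization.

The choice of normalization has been studied for statistical consistency~\cite{lbb}, for cutting probability densities~\cite{cmww}, and in random dot product graphs~\cite{ph}. These works concern flat clustering. To our knowledge, tight worst-case ratios for the hierarchies were not known.

\section{Splitting Rules}

Let $V$ index the unit vectors $x_1,\dots,x_n\in\mathbb R^d$, with repetitions allowed, and let $C_{ij}=x_i\cdot x_j\in[0,1]$. Write $C(A,B)=\sum_{i\in A,j\in B}C_{ij}$. The hierarchy is built by splitting each cluster $S$ with $|S|\ge2$ into two nonempty parts and recursing on both. We identify a tree node with its cluster.

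\begin{algorithm}[h]
\caption{The rule $\EV_\beta$}\label{alg:ev}
\begin{algorithmic}[1]
\Procedure{SplittingRule}{$S$}
\State For $i\in S$, set $\delta_i^S=\sum_{j\in S}C_{ij}$ and $m_i=(\delta_i^S)^\beta$. Let $D=\mathrm{diag}(\delta_i^S)$ and $m(A)=\sum_{i\in A}m_i$.
\State Let $\lambda_S$ be the second smallest eigenvalue of $(D-C_{S\times S})f=\lambda D^\beta f$.
\State Let $f$ be an eigenvector for $\lambda_S$ with $\sum_i m_if_i=0$.
\State Among the \emph{sweep cuts} $A=\{i:f_i\le t\}$ with $\emptyset\ne A\ne S$, \textbf{return} one minimizing
\Statex \hspace{4em} $\phi(A)=C(A,S\setminus A)/\min(m(A),m(S\setminus A))$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{enumerate}
\item \texttt{Eigenvector} ($\EV_\beta$): Algorithm~\ref{alg:ev}, with ties resolved arbitrarily. We call $m_i$ the \emph{mass} of $i$, and write $\phi_S$ for the value of the returned cut. For $\beta=1$, the vector $D^{1/2}f$ is the second eigenvector of $D^{-1/2}C_{S\times S}D^{-1/2}$, and $\phi$ is conductance.\footnote{The pseudocode in~\cite{doshi} normalizes by row sums of the data matrix and sorts the singular vector itself. The analysis there uses the degrees of $C$ and Cheeger's inequality, which calls for sorting $f$. We follow the analysis.}
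\item \texttt{Approximate Eigenvector} (\AEV): the same with $\beta=1$, except that $f$ is any nonzero vector with $\sum_i m_if_i=0$ and Rayleigh quotient at most $\lambda_S+\epsilon$. Power iteration supplies such vectors.
\item \texttt{Random Hyperplane} (\RP): project onto a standard Gaussian vector, and split at zero or at the median.
\item \texttt{$2$-means}: either an optimal $2$-means partition, or $k$-means++ seeding followed by one or more Lloyd iterations. As in the pseudocode of~\cite{doshi}, a point equidistant from the two centers goes to the second.
\end{enumerate}

\section{Theoretical Guarantees}

\subsection{Preliminaries}

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend at most on $\beta$. Put
\[
\delta_i=\delta_i^V,\qquad v_S=C(S,S)=\sum_{i\in S}\delta_i^S,\qquad Q=\sum_{i\in V}\delta_i^2 .
\]
Degrees include the diagonal entry $C_{ii}=1$. Sums over $\{i,j\}$ range over unordered pairs of distinct points. On a cluster $S$, let $E(f)=\sum_{\{i,j\}\subseteq S}C_{ij}(f_i-f_j)^2$ and $\|f\|^2=\sum_i m_if_i^2$. The Rayleigh quotient of $f$ is $E(f)/\|f\|^2$. Testing $\lambda_S$ on a centered indicator gives, for all $P\subseteq S$,
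\begin{equation}\label{eq:easy}
C(P,S\setminus P)\ge\tfrac12\lambda_S\min\big(m(P),m(S\setminus P)\big).
\end{equation}
We quote the following standard result.

\begin{theorem}[Cheeger's inequality for sweeps~\cite{mihail}; see also~\cite{kllot}]\label{thm:cheeger}
Let $\beta=1$. If $f\neq0$ and $\sum_i m_if_i=0$, then some sweep cut $A$ of $f$ has $\phi(A)\le\sqrt{2E(f)/\|f\|^2}$.
\end{theorem}

The dimension enters the upper bounds only through the next lemma.

\begin{lemma}\label{lem:dim}
Every nonempty $S\subseteq V$ has $\sum_{i\in S}1/\delta_i^S\le d$. Consequently $|S|^2\le d\,v_S$.
\end{lemma}
\begin{proof}
The sum is the trace of $D^{-1}C_{S\times S}$. This matrix is stochastic and has rank at most $d$, so it has at most $d$ nonzero eigenvalues, each of modulus at most $1$. The second claim follows by Cauchy--Schwarz.
\end{proof}

\subsubsection{Hierarchical Clustering Cost}

For an internal node $S$ of a binary tree $T$, let $A_S,B_S$ be its children, with $|A_S|\le|B_S|$. Dasgupta's cost is
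\[
\cost(T)=\sum_S|S|\,C(A_S,B_S).
\]
Fix an optimal tree $T^*$, of cost $\OPT$. Let $u_{ij}$ be the size of its smallest cluster containing $i$ and $j$, so that $u_{ii}=1$ and $\OPT=\sum_{\{i,j\}}C_{ij}u_{ij}$. For $t\ge0$, the relation ``$i=j$ or $u_{ij}\le t$'' is an equivalence. We call its classes within $S$ the \emph{$t$-pieces} of $S$. Each is a singleton or has at most $t$ points. Let $W_t(S)$ be the total weight of pairs in different $t$-pieces of $S$. Thus $W_0(S)$ is the total edge weight in $S$, and
\begin{equation}\label{eq:scales}
\OPT=\int_0^\infty W_t(V)\,dt .
\end{equation}

\begin{lemma}\label{lem:opt}
If $n\ge2d$, then $n^3/d^2\le Q\le8\,\OPT$ and $n\,v_V\le8d\,\OPT$. In particular, every tree costs at most $4d\,\OPT$.
\end{lemma}
\begin{proof}
For each $i$, at most $t$ indices $j$ have $u_{ij}\le t$. Since $C_{ij}\le1$,
\[
\sum_{j\in V}C_{ij}u_{ij}\ge\int_0^\infty(\delta_i-t)_+\,dt=\delta_i^2/2 .
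\]
Summing over $i$ gives $Q\le4\,\OPT+2n$. By Lemma~\ref{lem:dim}, $Q\ge v_V^2/n\ge n^3/d^2\ge4n$, so $Q\le8\,\OPT$. Also $n\,v_V\le d\,v_V^2/n\le dQ$. No tree costs more than $n\,v_V/2$.
\end{proof}

\subsection{Using Eigenvectors}

We first treat the usual normalization. Throughout this subsection and the next, $\beta=1$, and $\nu_S=\min(m(A_S),m(B_S))$ with masses computed in $S$.

\begin{theorem}\label{thm:ev}
Let $n\ge2d$, and let $T$ be the tree returned by \EV. Then $\cost(T)\le242\sqrt d\,\OPT$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:cheeger}, $C(A_S,B_S)\le\nu_S\sqrt{2\lambda_S}$. We prove that \emph{every} binary tree satisfies
\begin{equation}\label{eq:main}
\sum_S|S|\,\nu_S\sqrt{2\lambda_S}\le242\sqrt d\,\OPT .
\end{equation}

\emph{A potential.} Let $\Phi(S)=|S|\sqrt{v_S}$. Both $v_{A_S}$ and $v_{B_S}$ are at most $v_S-\nu_S$. Hence
\[
\Phi(A_S)+\Phi(B_S)\le|S|\sqrt{v_S-\nu_S}\le\Phi(S)-\frac{|S|\nu_S}{2\sqrt{v_S}} .
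\]
Summing over the internal nodes of the subtree at a node $R$, and using Lemma~\ref{lem:dim},
\begin{equation}\label{eq:pot}
\sum_{S\subseteq R}\frac{|S|\nu_S}{\sqrt{v_S}}\le2\Phi(R)\le2\sqrt d\,v_R .
\end{equation}
Put $\theta_S=\sqrt{\lambda_Sv_S}$. For $j\in\mathbb Z$, let $\mathcal M_j$ consist of the inclusion-maximal internal nodes with $\theta_S\ge2^j$. The members of $\mathcal M_j$ are disjoint. Since $\theta_S\le\sum_{j:2^j\le\theta_S}2^j$, inequality \eqref{eq:pot} bounds the left side of \eqref{eq:main} by
\begin{equation}\label{eq:pairs}
2\sqrt{2d}\;\sum_{j}\sum_{R\in\mathcal M_j}2^jv_R .
\end{equation}
Call a pair $(j,R)$ in this sum \emph{dense} if the points with $\delta_i^R\ge2^j$ have mass at least $v_R/4$ in $R$. Otherwise call it \emph{sparse}.

\emph{Dense pairs.} Disjointness and $\delta_i^R\le\delta_i$ give
\[
\sum_{\text{dense}}2^jv_R\le4\sum_i\delta_i\sum_{j:2^j\le\delta_i}2^j\le8Q\le64\,\OPT .
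\]

\emph{Sparse pairs.} For $t>0$, let $\mathcal F_t$ be the set of sparse pairs with $t\le v_R/2^{j+2}$. Take $(j,R)\in\mathcal F_t$. A subset of $R$ with at most $t$ points has mass at most $v_R/4+2^jt\le v_R/2$. A singleton $\{i\}$ also has mass at most $v_R/2$, because
\[
v_R\ge\delta_i^R+\sum_{l\in R\setminus\{i\}}(1+C_{il})\ge2\delta_i^R .
\]
So every $t$-piece of $R$ has at most half of the mass. Summing \eqref{eq:easy} over the pieces gives $2W_t(R)\ge\lambda_Rv_R/2$, and therefore
\begin{equation}\label{eq:sparse}
4^j\le4W_t(R).
\end{equation}

Suppose $R\in\mathcal M_j$ and $R'\in\mathcal M_{j'}$ intersect, with $j\le j'$. Then $R'\subseteq R$ by the maximality of $R$. Call $(j,R)\in\mathcal F_t$ \emph{terminal} if no $(j',R')\in\mathcal F_t$ has $j'>j$ and $R'\subseteq R$. Distinct terminal pairs then have disjoint sets. The index $j$ is bounded above, so each $(j,R)\in\mathcal F_t$ can be assigned to a terminal pair $(j',R')$ with $j'\ge j$ and $R'\subseteq R$. A terminal pair receives at most one pair for each $j\le j'$. By \eqref{eq:sparse},
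\[
\sum_{(j,R)\in\mathcal F_t}4^j\le\frac43\sum_{(j',R')\text{ terminal}}4^{j'}\le\frac{16}3W_t(V).
\]
Now integrate over $t$. A sparse pair contributes $4^j\cdot v_R/2^{j+2}=2^jv_R/4$ on the left. So \eqref{eq:scales} yields $\sum_{\text{sparse}}2^jv_R\le\frac{64}3\OPT$.

Thus \eqref{eq:pairs} is at most $2\sqrt{2d}\,(64+\frac{64}3)\,\OPT\le242\sqrt d\,\OPT$.
\end{proof}

\paragraph{Intuition behind the bound.} A set of unit vectors in $\mathbb R^d$ with nonnegative dot products has average similarity at least $1/d$. So even the optimal tree cuts an average edge in a cluster of $\Omega(n/d)$ points. In the regular case, cutting a fraction $\lambda$ of the weight at the root is then affordable for $\lambda\le 1/d$. Cheeger's inequality may cut a fraction $\sqrt\lambda$ instead, and the loss is greatest at $\lambda=1/d$. With irregular degrees, a few points may hold most of the mass of a cluster. The dense pairs record this event, and such points are expensive in every tree.

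\subsection{Using Approximate Eigenvectors}

\begin{theorem}\label{thm:aev}
Let $n\ge2d$, and let $T$ be the tree returned by \AEV{} with accuracy $\epsilon$. Then $\cost(T)\le(242\sqrt d+12d\sqrt\epsilon)\,\OPT$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:cheeger} gives $C(A_S,B_S)\le\nu_S(\sqrt{2\lambda_S}+\sqrt{2\epsilon})$. The first term is handled by \eqref{eq:main}. For the second, $|A_S|v_{A_S}+|B_S|v_{B_S}\le|S|v_S-|S|\nu_S$. Telescoping and Lemma~\ref{lem:opt} give $\sum_S|S|\nu_S\le n\,v_V\le8d\,\OPT$.
\end{proof}

\subsection{Using Other Normalizations}

For $\beta<1$, the classical Cheeger inequality involves the maximum degree. We avoid it by showing that a large gap between $\phi_S$ and $\lambda_S$ forces many disjoint sets of large internal weight. The proof begins with Maz'ya's dyadic truncation; see~\cite{bcls}, and~\cite{kllot} for related uses of thresholds. In the next two lemmas we fix $S$ and write $\phi=\phi_S$ and $\lambda=\lambda_S$.

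\begin{lemma}\label{lem:windows}
Allow arbitrary nonnegative weights and positive masses. Suppose $\phi>0$, and let $\ell\ge1$ be an integer with $768\,\ell\lambda\le\phi$. Then $S$ contains at least $\ell/2$ disjoint nonempty sets $U$ with $W_0(U)\ge\phi\,\ell\,m(U)/64$.
\end{lemma}
\begin{proof}
Subtract a weighted median from the eigenvector. This preserves $E$ and does not decrease the norm. One of the positive and negative parts is then a nonzero function $g\ge0$ with $E(g)\le\lambda\|g\|^2$, whose support has mass at most $m(S)/2$. Its level sets give sweep cuts.

For $j\in\mathbb Z$, let $\kappa_j=m(\{g\ge2^j\})$ and $\psi_j=\min(1,(g/2^j-1)_+)$. Put $Z=\sum_j4^j\kappa_j$. Then
\[
\sum_j4^jE(\psi_j)\le E(g)\le\lambda\sum_j4^{j+1}(\kappa_j-\kappa_{j+1})=3\lambda Z .
\]
Also $\sum_j4^j\kappa_{j+1}=Z/4$, and the indices with $\kappa_{j+1}<\kappa_j/8$ contribute at most $Z/8$ to this sum. So for some $j$, the function $\psi=\psi_j$ and the number $\kappa=\kappa_{j+1}>0$ satisfy
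\[
E(\psi)\le24\lambda\kappa,\qquad m(\{\psi>0\})\le8\kappa,\qquad m(\{\psi=1\})=\kappa .
\]

For $r=1,\dots,\ell$, let $I_r$ be the open interval $(\frac{r-1}\ell,\frac r\ell)$, and let $U_r=\psi^{-1}(I_r)$. The sweep cut at the midpoint of $I_r$ has weight at least $\phi\kappa$. Let $e_r$ be the weight of its edges that do not lie inside $U_r$. Under $\psi$, each such edge spans at least half of $I_r$. An edge $\{i,i'\}$ counted for $q$ values of $r$ therefore has $q\le q^2\le4\ell^2(\psi(i)-\psi(i'))^2$. Hence
\[
\sum_re_r\le96\ell^2\lambda\kappa\le\ell\phi\kappa/8 .
\]
At most $\ell/4$ indices have $e_r>\phi\kappa/2$, and at most $\ell/4$ have $m(U_r)>32\kappa/\ell$. Every other index has $W_0(U_r)\ge\phi\kappa/2\ge\phi\,\ell\,m(U_r)/64$, and in particular $U_r\neq\emptyset$.
\end{proof}

\begin{lemma}\label{lem:newcheeger}
(a) For $\beta=0$ and arbitrary nonnegative weights, $\phi^3\lesssim\lambda^2\,W_0(S)$.

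(b) For $0\le\beta<1$ and weights in $[0,1]$ with unit diagonal, $\phi^{7-\beta}\lesssim\lambda^{4-\beta}Q^{1-\beta}$.
\end{lemma}
\begin{proof}
Assume $\phi>0$. Then $\lambda>0$, since otherwise Lemma~\ref{lem:windows} would apply to every $\ell$.

Suppose first that $\phi<768\lambda$. Apply \eqref{eq:easy} to a point of least degree $\delta$ in $S$. In (a) this gives $\lambda\le2W_0(S)$. In (b) it gives $\lambda\le2\delta^{1-\beta}$, and $\delta^3\le|S|\delta^2\le Q$, so $\lambda^3\le8Q^{1-\beta}$. Both claims follow.

Otherwise take $\ell=\lfloor\phi/(768\lambda)\rfloor\ge\phi/(1536\lambda)$ in Lemma~\ref{lem:windows}. In (a), each of the sets has $m(U)\ge1$. So $W_0(S)\ge\phi\ell^2/128$, as required.

In (b), define $\tau$ by $\tau^{1-\beta}=\phi\ell/128$. Each of the sets satisfies
\[
v_U\ge2W_0(U)\ge4\tau^{1-\beta}\sum_{i\in U}(\delta_i^U)^\beta .
\]
Let $H=\{i\in U:\delta_i^U\ge\tau\}$. The display shows that $\sum_{i\in U\setminus H}\delta_i^U\le v_U/4$. So $H$ is nonempty, and
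\[
|H|^2\ge C(H,H)\ge v_U/2\ge|H|\tau/2 .
\]
Thus $U$ contains at least $\tau/2$ points of degree at least $\tau$. Summing over the sets gives $Q\ge\ell\tau^3/4$. Equivalently, $(4Q)^{1-\beta}\ge\ell^{4-\beta}(\phi/128)^3$, which proves (b).
\end{proof}

To sum over the tree we use the charging argument of~\cite[Claim 2.2]{cc}, in the following form.

\begin{lemma}\label{lem:charge}
Let $y_S=W_{|S|/2}(S)$. Every binary tree has $\sum_S|A_S|\,y_S\le2\,\OPT$. For $0\le\beta\le1$, we have $\lambda_S\le32\,d^\beta y_S/|S|^{1+\beta}$. When $\beta=0$, both statements hold on arbitrary weighted graphs.
\end{lemma}
\begin{proof}
A pair $\{i,j\}$ is counted in $y_S$ only if $S$ contains it and $|S|<2u_{ij}$. These nodes form a chain, and passing from $S$ to either child loses at least $|A_S|$ points. So their values $|A_S|$ sum to at most $2u_{ij}$. This proves the first claim.

The $(|S|/2)$-pieces of $S$ have at most $|S|/2$ points each. They can be grouped into two sides of at least $|S|/4$ points each, with cut weight at most $y_S$. By Lemma~\ref{lem:dim} and Jensen's inequality, a side $P$ has $m(P)\ge|P|(|P|/d)^\beta\ge|S|^{1+\beta}/(16d^\beta)$. For $\beta=0$ this needs no assumption on the graph. Now apply \eqref{eq:easy}.
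\end{proof}

\begin{theorem}\label{thm:beta}
(a) On every weighted graph with $n$ vertices, $\EV_0$ returns a tree of cost $O(n^{2/3})\,\OPT$.

(b) Let $0\le\beta<1$ and $\eta=\frac{4-\beta}{7-\beta}$. For $n\ge2d$ points in dimension $d$, $\EV_\beta$ returns a tree of cost $O(d^{\eta})\,\OPT$.
\end{theorem}
\begin{proof}
(a) We have $\sum_S|S||A_S|\le2\sum_S|A_S||B_S|\le n^2$ and $W_0(V)\le\OPT$. Lemma~\ref{lem:newcheeger}(a), H\"older's inequality and Lemma~\ref{lem:charge} give
\[
\cost(T)=\sum_S|S||A_S|\phi_S\lesssim\OPT^{1/3}\Big(\sum_S|S||A_S|\lambda_S\Big)^{2/3}(n^2)^{1/3}\lesssim n^{2/3}\,\OPT .
\]

(b) Lemma~\ref{lem:newcheeger}(b) reads $\phi_S\lesssim Q^{2\eta-1}\lambda_S^\eta$. Also $C(A_S,B_S)\le\phi_S\sum_{i\in A_S}\delta_i^\beta$. By Lemma~\ref{lem:charge} and H\"older's inequality,
\begin{align*}
\cost(T)&\lesssim d^{\eta\beta}Q^{2\eta-1}\sum_S\sum_{i\in A_S}y_S^{\eta}\,\delta_i^\beta\,|S|^{1-\eta(1+\beta)}\\
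&\lesssim d^{\eta\beta}Q^{2\eta-1}\,\OPT^{\eta}\Big(\sum_i\delta_i^{\,p}\sum_{S:\,i\in A_S}|S|^\sigma\Big)^{1-\eta},
\end{align*}
where
\[
p=\frac{\beta}{1-\eta}=\frac{\beta(7-\beta)}3\le2,\qquad
\sigma=\frac{1-\eta(1+\beta)}{1-\eta}=\frac{(1-\beta)(3-\beta)}3>0 .
\]
The sizes of successive nodes with $i\in A_S$ drop by a factor of at least two, so the inner sum is $O(n^\sigma)$.

Write $\OPT=\alpha n^3$. Then $Q\le8\alpha n^3$ and $\sum_i\delta_i^p\le n(Q/n)^{p/2}$. Substituting, and using $\eta(7-\beta)=4-\beta$,
\[
\cost(T)\lesssim d^{\eta\beta}\,\alpha^{3\eta-1+\beta/2}\,n^{\eta(7-\beta)-1+\beta}
=d^{\eta\beta}\,\alpha^{-\eta(1-\beta)/2}\,\OPT .
\]
Finally, $\alpha\ge1/(8d^2)$ by Lemma~\ref{lem:opt}.
\end{proof}

\section{Worst-Case Instances}

In this section we show that the exponents above cannot be improved. In the spectral instances, two long antennae carry the eigenvector and contain no attractive sweep cut. They lead the rule to cut a large matching at the root, whereas a good tree cuts that matching near the leaves.

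\subsection{Data Generation}

\paragraph{Blocks.} Take a graph with integer vertex sizes $s_u\ge1$ and edge weights $w_{uv}$ satisfying
\begin{equation}\label{eq:adm}
\sum_vw_{uv}\le s_u^2\qquad\text{for all }u .
\end{equation}
Use one coordinate for each vertex and one for each edge. Replace $u$ by a \emph{block} of $s_u$ copies of the unit vector
\[
\frac1{s_u}\Big(\sum_v\sqrt{w_{uv}}\;e_{\{u,v\}}+\sqrt{s_u^2-\textstyle\sum_vw_{uv}}\;e_u\Big).
\]
The total similarity between blocks $u$ and $v$ is $w_{uv}$. Points of block $u$ have degree in $[s_u,2s_u]$, so the block has mass in $[s_u^{1+\beta},2^\beta s_u^{1+\beta}]$. Any binary tree on the block alone costs $(s_u^3-s_u)/3$~\cite{dasgupta}.

\paragraph{Antennae.} A path on $L$ vertices has optimal cost $\Theta(L\log L)$. Using paths as antennae would therefore lose a power of a logarithm when $\beta<1$. Instead we insert bottlenecks that a tree can exploit but a sweep cannot.

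A \emph{bead} of length $R\ge2$ consists of two paths $p_0\cdots p_R$ and $q_0\cdots q_R$ of \emph{strong} edges, of weight $1$, and two \emph{weak} edges $p_Rq_0$ and $q_Rp_0$, of weight $2/R$.

\begin{lemma}\label{lem:bead}
Let $\omega$ denote the weights of a bead, and let $0\le\epsilon_1,\dots,\epsilon_R\le1/(2R^2)$. Suppose that $\sum_v\omega_{uv}(f(u)-f(v))=\epsilon_if(u)$ for $u\in\{p_i,q_i\}$ and $1\le i\le R$. Then no sweep cut of $f$ has all the $p_i$ on one side and all the $q_i$ on the other.
\end{lemma}
\begin{proof}
Otherwise, after a change of sign, $g_i=f(p_i)-f(q_i)$ is positive for all $0\le i\le R$. Subtracting the equations at $p_i$ and $q_i$ gives $2g_i-g_{i-1}-g_{i+1}=\epsilon_ig_i$ for $1\le i<R$, and $g_R-g_{R-1}+\frac2R(g_0+g_R)=\epsilon_Rg_R$. With $M=\max_ig_i$, it follows that
\[
g_i-g_{i-1}=\sum_{l=i}^R\epsilon_lg_l-\frac2R(g_0+g_R)\le\frac M{2R}-\frac2R(g_0+g_R).
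\]
Partial sums give $M\le g_0+M/2$, so $M/2\le g_0$. The full sum then gives $g_R-g_0\le g_0-2(g_0+g_R)$. Hence $g_R\le0$, a contradiction.
\end{proof}

Let $L$ be a power of two. The \emph{antenna} has vertices $z_1,\dots,z_L$ and, for each $1\le s<L$, a bead attached by strong edges $z_sp_0$ and $q_0z_{s+1}$. This bead has length $R_s=2(j+1)^2$, where $2^j$ is the largest power of two dividing $s$. Deleting the weak edges leaves paths $G_1,\dots,G_L$, with $z_s\in G_s$.

\begin{lemma}\label{lem:antenna}
The antenna has $k=\Theta(L)$ vertices and a hierarchy of cost $O(L)$.
\end{lemma}
\begin{proof}
Each $j<\log_2L$ occurs for $L/2^{j+1}$ values of $s$, so $\sum_sR_s^2=O(L)$. This bounds both $k$ and $\sum_s|G_s|^2$ by $O(L)$. Take the complete binary tree on $G_1,\dots,G_L$, and continue arbitrarily inside each $G_s$. For fixed $j$, the beads of length $2(j+1)^2$ are cut at disjoint nodes, each with cut weight $2/(j+1)^2$. The cost is at most $k\sum_j2/(j+1)^2+\sum_s|G_s|^2=O(L)$.
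\end{proof}

\paragraph{The instance.} The parameters are $L$ and positive integers $N,a,b$. Put
\[
r=\frac ab,\quad\rho=r^{1-\beta},\quad h=\max(a,b),\quad w=\frac{a^2}3,\quad
\gamma=\frac{2^{1+\beta}\rho b^2}{L^2},\quad\mu=\frac{c\rho b^2}L,
\]
where $c=c(\beta)\in(0,\frac12]$ is chosen below. There are two mirror-image halves, each consisting of:
\begin{itemize}
\item an antenna with blocks of size $a$ and all weights multiplied by $w$;
\item a \emph{hub} of size $h$, joined to $z_1$ by a strong edge of weight $w$;
\item a \emph{body} of $N$ blocks of size $b$, each joined to the hub with weight $\gamma$.
\end{itemize}
The two hubs are joined by a strong edge of weight $w$. Each body block is joined to its mirror image by a \emph{rung} of weight $\mu$. The antennae and hubs together form the \emph{spine}.

We consider sequences of parameters with $L\to\infty$ and
\begin{equation}\label{eq:cond}
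\rho\le L\le N,\qquad Lr^{1+\beta}=o(N),\qquad N\gamma\le h^2/3 .
\end{equation}
For large $L$, condition \eqref{eq:adm} holds. The weight at an antenna block is at most $3w=a^2$. At a hub it is $2w+N\gamma\le h^2$. At a body block it is $\gamma+\mu\le(2^{1+\beta}/L+c)b^2\le b^2$. The dimension is $\Theta(N)$. Since \eqref{eq:cond} implies $Lr=O(N)$, we also have $n=\Theta(Nb)$.

\subsection{Results for Eigenvectors}

\begin{lemma}\label{lem:vector}
Assume \eqref{eq:cond} and let $L$ be large. Then $\lambda_V$ is simple and is less than $\lambda_0=2a^{1-\beta}/L^2$. Its eigenvector is constant on each block and on each body. Up to sign, it is positive on the left half and negative on the right half.
\end{lemma}
\begin{proof}
Let $\lambda_*$ be the least Rayleigh quotient of a block-constant function supported on the left antenna. The function equal to $s$ on $G_s$ has energy at most $2wL$ and squared norm at least $a^{1+\beta}L^3/3$. So $\lambda_*\le\lambda_0$. The eigenproblem splits into three invariant subspaces.

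\emph{Functions with sum zero on every block.} These are annihilated by $C$, so their eigenvalues are of the form $\delta_i^{1-\beta}$. This is at least $2^{-\beta}\min(a^{1-\beta},b^{1-\beta})\ge2^{-\beta}a^{1-\beta}/L>\lambda_0$.

\emph{Block-constant functions that are even under the mirror symmetry.} Those vanishing on the hubs form a subspace of codimension one, on which the antennae and the body blocks decouple. A body block has quotient at least $\gamma/(2^\beta b^{1+\beta})=\lambda_0$. By Courant--Fischer, all even eigenvalues after the first, which is $0$, are at least $\lambda_*$.

\emph{Block-constant odd functions.} Edges between the halves join mirror images. So the energy, as a form on the left half, is that of a connected graph plus a nonnegative diagonal. By Perron--Frobenius, the least odd eigenvalue is simple and has an eigenvector that is strictly positive on the left half. This eigenvalue is positive, because the whole graph is connected. It is less than $\lambda_*$, because the odd extension of a minimizer for $\lambda_*$ has quotient $\lambda_*$ and vanishes on the hubs.

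Hence $\lambda_V$ is the least odd eigenvalue. Its eigenvector is unique up to scale, so it is unchanged by permuting the rungs.
\end{proof}

\begin{lemma}\label{lem:costs}
For a suitable $c$, under \eqref{eq:cond} and for large $L$, the tree $T$ returned by $\EV_\beta$ satisfies
\[
\cost(T)\gtrsim\frac{\rho N^2b^3}L,\qquad\text{while}\qquad
\OPT\lesssim b^3\Big(\frac{\rho N^2}{L^2}+Lr^3+1\Big)+N(b^3-b).
\]
\end{lemma}
\begin{proof}
Sum the eigenvector equation over an antenna block $u$ and divide by $w$. This gives the equation of Lemma~\ref{lem:bead}, with coefficient $\lambda_Vm(u)/w\le6\cdot2^\beta/L^2$. The blocks $p_i$ and $q_i$ of a bead have equal mass, and $R_s\le2(\log_2L)^2$. So the lemma applies to every bead. It follows that a sweep cut which cuts no strong edge has the entire spine on one side.

Consider a sweep cut with both bodies on the same side, and let $A$ be the other side. Then $A$ is not the whole spine, since by Lemma~\ref{lem:vector} a side containing both hubs contains a body. So the cut contains a strong edge. If $A$ contains no hub, then
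\[
\phi(A)\ge\frac{w}{2^{1+\beta}k\,a^{1+\beta}} .
\]
If $A$ contains a hub, the edges from that hub to its body are also cut, and
\[
\phi(A)\ge\frac{w+N\gamma}{2^{1+\beta}\big((k+1)a^{1+\beta}+b^{1+\beta}\big)} .
\]
Here $k=O(L)$ and $N\gamma/(2^{1+\beta}b^{1+\beta})=Na^{1-\beta}/L^2\ge a^{1-\beta}/L$. So in both cases $\phi(A)\ge c_0\,a^{1-\beta}/L$, where $c_0\in(0,1]$ depends only on $\beta$. Set $c=c_0/2$.

The cut between the two halves is also a sweep cut. Its value is at most
\[
\frac{N\mu+w}{Nb^{1+\beta}}=\frac{a^{1-\beta}}L\Big(c+\frac{Lr^{1+\beta}}{3N}\Big)<c_0\,\frac{a^{1-\beta}}L .
\]
Therefore every best sweep cut separates the two bodies. It cuts all the rungs at the root, at a cost of at least $2Nb\cdot N\mu$.

For the optimum, first separate the spine from the bodies. This costs $2N\gamma n=O(\rho N^2b^3/L^2)$. Next split the bodies into the $N$ mirror pairs, at no cost. Cutting the rungs then costs $2Nb\mu=O(\rho N^2b^3/L^2)$, and the body blocks cost $O(N(b^3-b))$. Within the spine, separating the hubs and antennae from one another costs $O(w(ka+h))$. The antennae cost $O(waL)$ by Lemma~\ref{lem:antenna}, and the blocks of the spine cost $O(La^3+h^3)$. Altogether the spine costs $O(La^3+b^3)$.
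\end{proof}

\begin{theorem}\label{thm:lower}
The ratio of $\EV_\beta$ in dimension $d$ is $\Omega(d^{(4-\beta)/(7-\beta)})$ for $0\le\beta\le1$, and $\Omega(d)$ for $\beta>1$. On weighted graphs with at most $n$ vertices, the ratio of $\EV_0$ is $\Omega(n^{2/3})$. These bounds hold however ties are resolved.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:costs} three times.

For $0\le\beta\le1$, let $r$ be a large integer and $a=rb$. Let $L$ be the power of two in $[r^{4-\beta},2r^{4-\beta})$, and let $N=\lceil r^{7-\beta}\rceil$. Then $\rho N=\Theta(L^2)$ and $Lr^3=\Theta(N)$. Also $Lr^{1+\beta}=O(r^5)=o(N)$ and $N\gamma=O(b^2)=o(h^2)$, so \eqref{eq:cond} holds. We obtain $\OPT=O(Nb^3)$ and $\cost(T)=\Omega(LNb^3)$. The ratio is $\Omega(L)=\Omega(N^{(4-\beta)/(7-\beta)})$.

For $\beta>1$, let $N=L$ and $b/a=\lfloor(L/(6\cdot2^\beta))^{1/(\beta-1)}\rfloor$. Then $r\to0$, $\rho=\Theta(L)$ and $\rho\le L/(6\cdot2^\beta)$, so \eqref{eq:cond} holds. Now $\OPT=O(Nb^3)$ and $\cost(T)=\Omega(N^2b^3)$.

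In both cases, consecutive values of $N$ differ by a bounded factor. Padding with zero coordinates therefore covers every large $d$. Multiplying $a$ and $b$ by a common integer ensures $n\ge2d$.

For general graphs, take $\beta=0$, $a=b=1$ and $N=\lceil L^{3/2}\rceil$. Again \eqref{eq:cond} holds. Then $n=\Theta(L^{3/2})$, $\OPT=O(L)$ and $\cost(T)=\Omega(L^2)$.
\end{proof}

\paragraph{Intuition behind the bound.} When $\beta<1$, the mass undercounts points of high degree. An antenna made of larger blocks can then be longer for the same eigenvalue, and its length is the factor that the rule loses. The limit is reached when the antenna's own cost, of order $La^3$, equals that of the bodies. This balance produces the exponent $(4-\beta)/(7-\beta)$.

\subsection{Results for Random Hyperplanes and $2$-means}

\begin{theorem}\label{thm:means}
Both versions of \RP{} and both versions of $2$-means have ratio $\Theta(d)$. For $k$-means++ with Lloyd iterations, the lower bound holds for every choice of seeds.
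\end{theorem}
\begin{proof}
Lemma~\ref{lem:opt} gives the upper bound. For the lower bound, let $k=\lfloor d/2\rfloor$ be large. In each of $k$ orthogonal coordinate planes, place a \emph{pair} of blocks with dot product $1/8$. One is a \emph{large} block of four equal points, and the other is a \emph{small} block of one point. Then $n=5k\ge2d$ and $\OPT=O(k)$. The two blocks of a pair are joined with total weight $1/2$. It suffices to show that $\Omega(k)$ pairs are broken at nodes of size $\Omega(k)$.

\emph{Random hyperplanes.} The projections of different pairs are independent and identically distributed. By the law of large numbers, two events hold with probability tending to one. The median lies in $[-1,1]$, and $\Omega(k)$ pairs have one block above $1$ and the other below $-1$. These pairs are broken at the root.

\emph{Optimal $2$-means.} We use the standard fact that an optimal partition does not separate equal points unless all points are equal. Let $S$ consist of all $k$ small blocks and at least one large block. For a union of blocks $A$, put $e(A)=4|A|-v_A$. If $A$ contains $s$ small blocks and $p$ whole pairs, then $e(A)=3s-p\in[2s,3s]$. The $2$-means objective of a split $(A,B)$ equals $|S|-8+F$, where
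\[
F=\frac{e(A)}{|A|}+\frac{e(B)}{|B|} .
\]
Note that $e(A)+e(B)\ge e(S)$. If both sides contain small blocks, Cauchy--Schwarz gives
\[
|S|F\ge\big(\sqrt{e(A)}+\sqrt{e(B)}\big)^2\ge e(S)+4\sqrt{k-1}.
\]
Splitting off one large block instead gives $F=(e(S)+1)/(|S|-4)\le3$. Then $|S|F=e(S)+1+4F\le e(S)+13$, which is smaller for $k\ge12$. So the small blocks stay together until all large blocks have left them. Every pair is broken at a node of size at least $k$.

\emph{Seeding and Lloyd iterations.} Let $S$ be a union of blocks containing at least $k/2$ whole pairs. The seeds are distinct data vectors, and ties go to the second. So the cluster $A$ of the first seed is one block or one whole pair. For such an $A$, the centroid of $S\setminus A$ has norm $O(k^{-1/2})$. Let $z$ be the centroid of $A$. The next iteration assigns $x$ to $z$ exactly when $2x\cdot z-|z|^2$ exceeds a quantity that is $o(1)$ in absolute value.

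If $A$ is a pair, $2x\cdot z-|z|^2$ equals $0.93$ on its large block, $-0.12$ on its small block, and $-0.72$ elsewhere. If $A$ is a block, it equals $1$ on $A$ and is at most $-3/4$ elsewhere. So after one or more iterations, the split removes exactly one block. This continues while $k/2$ whole pairs remain. Thus at least $k/2$ pairs are broken at nodes of size at least $5k/2$.
\end{proof}

\subsection{Dimension v/s Cost}

Table~\ref{tab:ratios} collects the results. The instance of Theorem~\ref{thm:means} has $n=\Theta(d)$, so it also shows that the $O(n)$ ratio for \RP{} in~\cite{doshi} is tight as a function of $n$. The lower bound for $\beta>1$ uses about $d^{\beta/(\beta-1)}$ points, so the jump just above $\beta=1$ is exhibited only on very large inputs.

\begin{table}[h]
\centering
\caption{Worst-case ratio for $n\ge2d$ points in dimension $d$.}\label{tab:ratios}
\begin{tabular}{|l|c|}
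\hline
\textbf{Rule}&\textbf{Ratio}\\ \hline
\EV{} (normalized)&$\Theta(d^{1/2})$\\
\AEV{} with accuracy $\epsilon$&$O(d^{1/2}+d\sqrt\epsilon)$\\
$\EV_\beta$, $0<\beta<1$&$\Theta(d^{(4-\beta)/(7-\beta)})$\\
$\EV_0$ (unnormalized)&$\Theta(d^{4/7})$\\ \hline
$\EV_\beta$, $\beta>1$&$\Theta(d)$\\
\RP, $2$-means&$\Theta(d)$\\
Arbitrary tree&at most $4d$\\ \hline
\end{tabular}
\end{table}

The advantage of normalization comes from the geometry, and it reverses on general graphs without loops. Join the centers of two stars by an edge of weight $1$, and give each star $N$ leaves attached with weight $\gamma$. The normalized second eigenvalue is $\lambda=1/(1+N\gamma)$. Its eigenvector equals $\pm1$ on the leaves and $\pm(1-\lambda)$ on the centers, with the sign determined by the star. The only sweep cut of conductance below $1$ cuts the central edge, at cost $n$, while $\OPT\to2$ as $\gamma\to0$. Every tree is an $n/2$-approximation, so the normalized rule has ratio $\Theta(n)$ on general graphs, against $\Theta(n^{2/3})$ for $\EV_0$.

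\section{Conclusion}

We determined how the worst-case cost of the standard splitting rules depends on the dimension. Recursive normalized spectral partitioning loses $\Theta(\sqrt d)$. Every other nonnegative power of the degrees loses polynomially more, and random hyperplanes and $2$-means can be as bad as an arbitrary tree.

Our spectral results concern unrestricted sweeps. Most experiments in~\cite{doshi} force balanced splits in order to keep queries fast, and we have not determined the ratios under that restriction.

\begin{thebibliography}{99}
\bibitem{doshi} I. Doshi, S. Sajjalla, J. Choudhari, R. Bhatt and A. Dasgupta. Efficient hierarchical clustering for classification and anomaly detection. arXiv:2008.10828, 2020.
\bibitem{dasgupta} S. Dasgupta. A cost function for similarity-based hierarchical clustering. STOC, 2016.
\bibitem{cc} M. Charikar and V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. SODA, 2017. arXiv:1609.09548.
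\bibitem{ckmm} V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn and C. Mathieu. Hierarchical clustering: objective functions and algorithms. J. ACM, 2019.
\bibitem{ms} B.-A. Manghiuc and H. Sun. Hierarchical clustering: $O(1)$-approximation for well-clustered graphs. NeurIPS, 2021.
\bibitem{lms} S. Laenen, B.-A. Manghiuc and H. Sun. Nearly-optimal hierarchical clustering for well-clustered graphs. ICML, 2023.
\bibitem{naumov} S. Naumov, G. Yaroslavtsev and D. Avdiukhin. Objective-based hierarchical clustering of deep embedding vectors. arXiv:2012.08466, 2020.
\bibitem{mw} B. Moseley and J. R. Wang. Approximation bounds for hierarchical clustering: average linkage, bisecting $k$-means, and local search. NeurIPS, 2017.
\bibitem{hk} L. Hagen and A. B. Kahng. New spectral methods for ratio cut partitioning and clustering. IEEE Trans. CAD, 1992.
\bibitem{sm} J. Shi and J. Malik. Normalized cuts and image segmentation. IEEE Trans. PAMI, 2000.
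\bibitem{kvv} R. Kannan, S. Vempala and A. Vetta. On clusterings: good, bad and spectral. J. ACM, 2004.
\bibitem{ckvw} D. Cheng, R. Kannan, S. Vempala and G. Wang. A divide-and-merge methodology for clustering. ACM Trans. Database Syst., 2006.
\bibitem{kllot} T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. STOC, 2013.
\bibitem{gm} S. Guattery and G. L. Miller. On the quality of spectral separators. SIAM J. Matrix Anal. Appl., 1998.
\bibitem{uz} J. C. Urschel and L. T. Zikatanov. On the maximal error of spectral approximation of graph bisection. arXiv:1512.06325, 2015.
\bibitem{sweeps} Polynomial lower bounds on eigenvector sweeps for sparsest cut. Preprint, arXiv:2612.36995, 2026.
\bibitem{lbb} U. von Luxburg, M. Belkin and O. Bousquet. Consistency of spectral clustering. Ann. Statist., 2008.
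\bibitem{cmww} T. Chu, G. L. Miller, N. J. Walkington and A. L. Wang. Weighted Cheeger and Buser inequalities, with applications to clustering and cutting probability densities. arXiv:2004.09589, 2020.
\bibitem{ph} J. Park and N. Hao. Spectral embeddings of degree-$\alpha$ Laplacians in random dot product graphs. arXiv:2608.10845, 2026.
\bibitem{mihail} M. Mihail. Conductance and convergence of Markov chains: a combinatorial treatment of expanders. FOCS, 1989.
\bibitem{bcls} D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste. Sobolev inequalities in disguise. Indiana Univ. Math. J., 1995.
\end{thebibliography}

\end{document}
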